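\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{\large\bf Anscombe's Conjecture for Truncated, Zero-Inflated,\\ and Linear Negative Binomial Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The negative binomial log-likelihood is not concave. For a plain random sample it nevertheless has at most one stationary point, as Anscombe conjectured in 1950. In applications, however, the distribution is often truncated, inflated at zero, or linked to covariates, and the classical theorem no longer applies. We prove that every stationary point is a global maximum for the negative binomial distribution truncated from the left at any point, for the hurdle and zero-inflated distributions, and for regression with a common variance-to-mean ratio and a mean vector in an arbitrary closed convex cone. The results hold at every sample size, include the Poisson boundary, and do not assume that the model is correct. They give exact conditions for the fitted model to be Poisson, to be a logarithmic series, or to have no zero inflation. Examples show that the conclusion fails for right truncation, for regression with a common shape parameter, and for the log link.
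\end{abstract}

\section{Introduction}\label{sec:intro}

Counts whose variance exceeds their mean are commonly described by a negative binomial (NB) distribution. With mean $\mu>0$ and dispersion $\kappa>0$, its probability mass function (PMF) is
\begin{equation}\label{eq:pmf}
f_{\mu,\kappa}(y)=\frac{(1+\kappa\mu)^{-1/\kappa}}{y!}\left(\frac{\mu}{1+\kappa\mu}\right)^y\ \prod_{j=0}^{y-1}(1+j\kappa),\qquad y=0,1,2,\ldots
\end{equation}
The classical parameters are $\nu=1/\kappa$ and $p=1/(1+\kappa\mu)$. Following Yang, Dousti Mousavi, Yu and Yang (2024), we work with the extended family that contains Poisson$(\mu)$ as the case $\kappa=0$, or $p=1$.

The maximum likelihood estimate (MLE) has to be found numerically, so one needs to know whether a solution of the likelihood equations is really the MLE. For a random sample from \eqref{eq:pmf}, Anscombe (1950) conjectured that there is exactly one solution if the sample variance exceeds the sample mean, and none otherwise. This was proved by Simonsen (1976, 1980) and by Levin and Reeds (1977), who used the variation-diminishing property of the Laplace transform and also treated compound multinomial models with fixed mean proportions. See Arag\'on et al.\ (1992) and Bandara et al.\ (2019) for later work. Yang et al.\ (2024) built a profile likelihood algorithm on this theorem and determined how the estimates behave for Poisson data.

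The classical arguments begin with the fact that the MLE of $\mu$ is the sample mean for every $\nu$, which leaves one explicit equation in one unknown. This reduction is lost in three common situations.

The first is truncation. The zero-truncated NB distribution (Sampford, 1955) is the count component of the NB hurdle model and a standard model in capture--recapture studies, where fitting it is known to be troublesome (see, e.g., Rocchetti et al., 2011). The second is zero inflation. Aldirawi and Yang (2022) and Dousti Mousavi et al.\ (2022) reduce the zero-inflated MLE to two maximization problems, which are then solved by local search. The third is regression. With a common unknown $\nu$, existence conditions were given by Gning and Pierre-Loti-Viaud (2013), while the recent existence and uniqueness theory of Sablica et al.\ (2026) includes NB regression with $\nu$ fixed. With a common $p$ and a linear mean, Donoghoe and Marschner (2016) developed an EM-type algorithm. To our knowledge, spurious local maxima in all parameters jointly have not been ruled out in any of these situations.

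In this paper we rule them out for truncation, for zero inflation, and for linear regression with a common $p$. Since the parameter spaces have boundaries, we call a point {\it stationary} if no feasible direction has a positive directional derivative. Every local maximum is stationary, and an interior point is stationary if and only if it solves the likelihood equations. We show that
{\it (i)} a left-truncated NB likelihood has at most one stationary point, which is the MLE, and two explicit statistics decide whether it exists and whether it is Poisson (Theorem~\ref{thm:trunc} in Section~\ref{sec:trunc});
{\it (ii)} the three-parameter zero-inflated NB likelihood has exactly one stationary point, unless all observations are zero (Theorem~\ref{thm:zinb} in Section~\ref{sec:zinb}); and
{\it (iii)} in regression with a common $p$ and a linear mean, every stationary point is an MLE, whatever the design (Theorem~\ref{thm:reg} in Section~\ref{sec:reg}).
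Both {\it (i)} and {\it (iii)} contain Anscombe's conjecture, and we do not use its earlier proofs. All three results rest on one comparison between sums and integrals (Lemma~\ref{lem:sum}). Section~\ref{sec:examples} exhibits multiple maxima in three neighboring models, and Section~\ref{sec:conclusion} concludes. Proofs are collected in Section~S1 of the Supplementary Material.

\section{Finding MLE for Truncated Negative Binomial Distributions}\label{sec:trunc}

In this section, we fix an integer $k\geq 0$ and fit the PMF
\[
f^{(k)}_{\mu,\kappa}(y)=f_{\mu,\kappa}(y)\Big/\sum_{z\geq k}f_{\mu,\kappa}(z),\qquad y=k,k+1,\ldots,
\]
to integers $Y_1,\ldots,Y_n\geq k$. We write $\bar Y_n$ for their mean, $S_n^2=n^{-1}\sum_i(Y_i-\bar Y_n)^2$, and $l_k(\mu,\kappa)$ for the log-likelihood on $(0,\infty)\times[0,\infty)$. We assume $\bar Y_n>k$, since otherwise the best fit is the point mass at $k$.

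\subsection{Likelihood equations}

Let $X_i=Y_i-k$, and change parameters to
\[
\alpha=\frac{\kappa}{1+k\kappa}=\frac1{\nu+k},\qquad \theta=\frac{(1+k\kappa)\mu}{1+\kappa\mu},
\]
so that $\alpha\theta=1-p$. The PMF of the shifted count is
\begin{equation}\label{eq:weighted}
P_{\alpha,\theta}(x)=\frac{w_x}{Z(\alpha,\theta)}\,\frac{\theta^x}{x!}\prod_{j=0}^{x-1}(1+j\alpha),\qquad x=0,1,2,\ldots,
\end{equation}
where $Z$ is the normalizing constant and $w_x=k!\,x!/(k+x)!$. These weights are moments:
\begin{equation}\label{eq:moment}
w_x=\int t^x\,dG(t)\quad\mbox{for a probability measure $G$ on }(0,1].
\end{equation}
Indeed, $G$ is Beta$(1,k)$ if $k\geq1$ and the point mass at $1$ if $k=0$. We study \eqref{eq:weighted} for arbitrary weights of the form \eqref{eq:moment}, on the whole range $\alpha\geq0$, $\theta>0$, $\alpha\theta<1$. As $w_x\leq1$, the series for $Z$ converges locally uniformly for complex arguments with $|\alpha\theta|<1$. It may therefore be differentiated term by term, also at $\alpha=0$.

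Define
\[
v_\alpha(y)=\frac{y}{1+\alpha y},\qquad A(x)=\sum_{j=0}^{x-1}v_\alpha(j),\qquad B(x)=\sum_{j=0}^{x-1}v_\alpha(j)^2 .
\]
A bar denotes an average over $X_1,\ldots,X_n$, while $E$, $\Var$ and $\Cov$ refer to $X\sim P_{\alpha,\theta}$. We abbreviate $A(X)$ and $B(X)$ to $A$ and $B$. With $\eta=\log\theta$, the log-likelihood $l$ of $(\alpha,\eta)$ satisfies
\begin{equation}\label{eq:derivs}
\frac{\nabla l}{n}=\begin{pmatrix}\bar A-EA\\ \bar X-EX\end{pmatrix},\qquad
-\frac{\nabla^2l}{n}=\begin{pmatrix}\bar B-EB+\Var A&\Cov(A,X)\\ \Cov(A,X)&\Var X\end{pmatrix}.
\end{equation}
Hence the Hessian is negative definite if and only if its Schur complement
\begin{equation}\label{eq:schur}
\mathcal I=\bar B-EB+\Var(A-sX),\qquad\mbox{where } s=\frac{\Cov(A,X)}{\Var X},
\end{equation}
is positive.

\subsection{Curvature at a solution}

The likelihood equations fix $\bar X$ and $\bar A$, but not $\bar B$. To bound $\bar B$ from below, we use the dual method for moment problems (Karlin and Studden, 1966), which asks for a nonnegative linear combination of $B(x)$, $A(x)$ and $x$. Such a combination is a sum of values of a quadratic polynomial. The following lemma allows us to check its sign by an integral.

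\begin{lemma}\label{lem:sum}
Let $\alpha\geq0$, and let $Q$ be a nonzero real polynomial of degree at most two such that $\int_0^yQ(v_\alpha(z))\,dz\geq0$ for all $y\geq0$. Then for every $\varepsilon>0$ and every integer $x\geq0$,
\[
\sum_{j=0}^{x-1}Q(v_\alpha(j\varepsilon))\geq0,
\]
with strict inequality if $x\geq2$.
\end{lemma}

The combination that we need is supplied by the next lemma.

\begin{lemma}\label{lem:cert}
Let $\alpha\geq0$, $s>0$ and $\alpha s<1$. There is a $t\in(0,s)$ such that the function $U(x)=B(x)-(s+t)A(x)+stx$ has the following properties:
\begin{itemize}
\item[(i)] $U(x)\geq0$ for all integers $x\geq0$, and $U(x)>0$ for $x\geq2$;
\item[(ii)] for every $m>0$, if $X$ has the NB PMF $f_{m,\alpha}$, then $EU(X)\leq\Var(A-sX)$.
\end{itemize}
\end{lemma}

It is essential that one function $U$ serves for all means $m$. By \eqref{eq:moment}, $P_{\alpha,\theta}$ is a mixture of NB distributions with the same dispersion $\alpha$, and inequality {\it (ii)} is preserved under mixing. We can thus bound the curvature without evaluating any truncated sum.

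\begin{theorem}\label{thm:hessian}
Suppose the weights satisfy \eqref{eq:moment}. For any nonnegative integers $X_1,\ldots,X_n$, the Hessian of the log-likelihood of \eqref{eq:weighted} is negative definite wherever its gradient vanishes, including at points with $\alpha=0$.
\end{theorem}

\subsection{Existence and uniqueness of the MLE}

We pass from local to global statements by an elementary fact.

\begin{lemma}\label{lem:cross}
Let $h$ be continuously differentiable on $[0,b)$, where $b\leq\infty$, and suppose that every zero of $h'$ is a strict local maximum of $h$ on $[0,b)$. Then either $h'>0$ throughout, or $h$ has exactly one stationary point, with $h'>0$ to its left and $h'<0$ to its right.
\end{lemma}

For each $\kappa$, let $\mu_k(\kappa)$ be the value of $\mu$ at which $f^{(k)}_{\mu,\kappa}$ has mean $\bar Y_n$. The profile log-likelihood is $h_k(\kappa)=l_k(\mu_k(\kappa),\kappa)$. Two statistics describe it at the ends of its range. Let $\sigma_k^2$ be the variance of the truncated Poisson distribution $f^{(k)}_{\mu_k(0),0}$. For $k\geq1$, let $Y^*$ have the logarithmic series distribution $P(Y^*=y)\propto q^y/y$, $y\geq k$, with $q\in(0,1)$ chosen so that $EY^*=\bar Y_n$, and put
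\[
\Delta_k=\frac1n\sum_{i=1}^n\Psi(Y_i)-E\Psi(Y^*),
\]
where $\Psi$ is the digamma function. We set $\Delta_0=\infty$.

\begin{theorem}\label{thm:trunc}
Let $k\geq0$ and $\bar Y_n>k$. Then $h_k'(\kappa)=0$ implies $h_k''(\kappa)<0$, and exactly one of the following holds.
\begin{itemize}
\item[(1)] $S_n^2\leq\sigma_k^2$. Then $l_k$ has exactly one stationary point. It is the MLE, and $\hat\kappa=0$.
\item[(2)] $S_n^2>\sigma_k^2$ and $\Delta_k>0$. Then $l_k$ has exactly one stationary point. It is the MLE, and $\hat\kappa>0$.
\item[(3)] $\Delta_k\leq0$. Then $l_k$ has no stationary point, and as $\kappa\to\infty$, $h_k$ increases strictly to the log-likelihood of the distribution of $Y^*$.
\end{itemize}
In cases (1) and (2), $h_k'(\kappa)>0$ for $\kappa<\hat\kappa$ and $h_k'(\kappa)<0$ for $\kappa>\hat\kappa$.
\end{theorem}

For $k=0$ we have $\sigma_0^2=\bar Y_n$, and the theorem reduces to Anscombe's conjecture. For $k=1$ both statistics are elementary. In that case the range $\alpha\geq1$ of \eqref{eq:weighted} corresponds to $-1<\nu\leq0$, the extension of the zero-truncated NB distribution introduced by Engen (1974).

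\begin{corollary}\label{cor:zt}
Let $k=1$ and $\bar Y_n>1$. Define $\lambda,\tau>0$ by $\lambda/(1-e^{-\lambda})=(e^\tau-1)/\tau=\bar Y_n$. The likelihood equations have a solution with $0<\nu<\infty$ if and only if
\[
S_n^2>\bar Y_n(1+\lambda-\bar Y_n)\qquad\mbox{and}\qquad\frac1n\sum_{i=1}^n\sum_{j=1}^{Y_i-1}\frac1j>\frac\tau2 .
\]
They have a solution in Engen's range $-1<\nu<\infty$ if and only if the first inequality holds. In either range the solution is unique and is the MLE.
\end{corollary}

The second inequality identifies the samples with a boundary problem in capture--recapture studies. It fails exactly when maximization over $\nu>0$ drives $\nu$ to $0$, and with it the population size estimate $n/(1-p^\nu)$ to infinity.

\section{Zero-Inflated Negative Binomial Estimates}\label{sec:zinb}

In this section, $Y_1,\ldots,Y_n$ are nonnegative integers with $\bar Y_n>0$, and $n_0$ of them are zero. The functions $l_0$ and $h_0$ refer to the whole sample, while $l_1$, $h_1$ and $\mu_1$ refer to its positive part. If no observation exceeds $1$, we put $\mu_1(\kappa)\equiv0$.

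The log-likelihood of the hurdle model is the sum of $l_1$ and a concave binomial term in a separate parameter, so Theorem~\ref{thm:trunc} settles that model. The zero-inflated NB (ZINB) distribution has PMF
\begin{equation}\label{eq:zinb}
\phi\,{\bf 1}_{\{y=0\}}+(1-\phi)f_{\mu,\kappa}(y),\qquad(\phi,\mu,\kappa)\in[0,1)\times(0,\infty)\times[0,\infty).
\end{equation}
Here the parameters do not separate. Extra zeros can be attributed either to $\phi$ or to $\kappa$, and one might expect the two explanations to produce competing maxima. This never happens.

\begin{theorem}\label{thm:zinb}
If $\bar Y_n>0$, the log-likelihood of \eqref{eq:zinb} has exactly one stationary point $(\hat\phi,\hat\mu,\hat\kappa)$, which is the MLE. Furthermore, the following hold.
\begin{itemize}
\item[(i)] Let $(\bar Y_n,\hat\kappa_0)$ be the MLE without inflation. Then $\hat\phi>0$ if and only if $n_0/n>f_{\bar Y_n,\hat\kappa_0}(0)$. In that case $(\hat\mu,\hat\kappa)$ is the zero-truncated MLE for the positive observations, and $\hat\phi=1-\bar Y_n/\hat\mu$.
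\item[(ii)] Let $\tilde\mu=\max\{\bar Y_n,\mu_1(0)\}$ be the zero-inflated Poisson estimate of $\mu$. Then $\hat\kappa>0$ if and only if $\sum_iY_i(Y_i-1)>\tilde\mu\sum_iY_i$.
\end{itemize}
\end{theorem}

Theorems~\ref{thm:trunc} and~\ref{thm:zinb} justify Algorithm~\ref{alg:zinb}. Each root that it requests exists and is the only sign change of the function concerned. It can therefore be bracketed by doubling and located by bisection, without a preset bound on $\nu$.

\begin{algorithm}
\caption{Global MLE for the ZINB Distribution}\label{alg:zinb}
Input: Counts $Y_1,\ldots,Y_n$, not all zero

Output: MLE $(\hat\phi,\hat\mu,\hat\kappa)$
\begin{algorithmic}[1]
\State If $S_n^2\leq\bar Y_n$, let $\hat\kappa_0=0$; otherwise let $\hat\kappa_0$ be the root of $h_0'$.
\State If $n_0/n\leq f_{\bar Y_n,\hat\kappa_0}(0)$, report $(0,\bar Y_n,\hat\kappa_0)$ and stop.
\State If $h_1'(0)\leq0$, let $\hat\kappa=0$; otherwise let $\hat\kappa$ be the root of $h_1'$.
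\State Let $\hat\mu=\mu_1(\hat\kappa)$ and report $(1-\bar Y_n/\hat\mu,\ \hat\mu,\ \hat\kappa)$.
\end{algorithmic}
\end{algorithm}

\begin{example} {\bf The Prussian horse-kick data}\quad{\rm
The values $0,1,2,3,4$ occur $144,91,32,11,2$ times, so $\bar Y_n=0.7$. Yang et al.\ (2024) report $\hat\nu=7.6072$ without inflation. This predicts a zero frequency of $0.5119$, below the observed $0.5143$, and hence $\hat\phi>0$. Also $\tilde\mu\approx0.782$ is less than $\sum_iY_i(Y_i-1)/\sum_iY_i=154/196\approx0.786$, and hence $\hat\kappa>0$. Although these data are nearly Poisson, the ZINB MLE is an interior point.
}\hfill$\Box$
\end{example}

We can also say exactly when the three-parameter fit is a Poisson distribution. The limit below is of the type familiar from the boundary asymptotics of Self and Liang (1987).

\begin{corollary}\label{cor:poisson}
Suppose $\bar Y_n>0$. The fitted ZINB distribution has $\hat\phi=\hat\kappa=0$ if and only if $S_n^2\leq\bar Y_n$ and $n_0/n\leq e^{-\bar Y_n}$. For iid Poisson$(\lambda)$ observations with $\lambda>0$, the probability of this event converges to
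\[
\frac14+\frac1{2\pi}\arcsin\frac{\lambda}{\sqrt{2(e^\lambda-1-\lambda)}}\ .
\]
\end{corollary}

\section{Regression with Extended NB Distributions}\label{sec:reg}

In this section, the observations have different means. We use the parameterization NB$(\mu,p)$ of Yang et al.\ (2024), in which $p=1$ gives the Poisson distribution and $\mu=0$ the point mass at zero. We fit the model
\begin{equation}\label{eq:model}
Y_i\sim{\rm NB}(\mu_i,p)\mbox{ independently},\qquad\bm\mu=(\mu_1,\ldots,\mu_n)^T\in\mathcal C,\quad p\in(0,1],
\end{equation}
where $\mathcal C\subset[0,\infty)^n$ is a closed convex cone containing a vector with positive entries. Thus $\Var Y_i=\mu_i/p$, the NB1 variance function of Cameron and Trivedi (1986).

The main case is the additive rate model $\mu_i=t_i{\bf x}_i^T\bm\beta\geq0$ with known exposures $t_i$ (Donoghoe and Marschner, 2016). It includes the comparison of several groups with unequal exposures. Monotone and convex regression are further cases. Since $\mathcal C$ may depend on the data, our result also covers the conditional likelihood of the count autoregression $\mu_i=\beta_0+\sum_r\beta_rY_{i-r}$ of Xu et al.\ (2012), maximized over nonnegative coefficients.

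\subsection{Likelihood and curvature}

Let $\delta=(1-p)/p\geq0$, $T=\sum_iY_i$ and $J=\{i:Y_i>0\}$, and assume $T>0$. We consider only those $\bm\mu\in\mathcal C$ with $\mu_i>0$ for all $i\in J$, since the others have likelihood zero. Up to a constant, the log-likelihood is
\[
l(\bm\mu,\delta)=\sum_{i\in J}\sum_{j=0}^{Y_i-1}\log(\mu_i+j\delta)-T\log(1+\delta)-\frac{\log(1+\delta)}{\delta}\sum_{i=1}^n\mu_i ,
\]
extended to $\delta=0$ by continuity. Along a ray,
\begin{equation}\label{eq:ray}
\frac{d}{dt}\,l(t\bm\mu,t\delta)=\frac{T-t\sum_i\mu_i}{t(1+t\delta)} .
\end{equation}
Hence all stationary points, and the maximum on each ray, lie in the set $\sum_i\mu_i=T$. On this set $l=\Lambda-T$, where $\bm\mu_J=(\mu_i)_{i\in J}$ and
\begin{equation}\label{eq:Lambda}
\Lambda(\bm\mu_J,\delta)=\sum_{i\in J}\sum_{j=0}^{Y_i-1}\log(\mu_i+j\delta)-T\int_0^1\log(1+\delta z)\,dz .
\end{equation}
This is a difference of two concave functions. To compare their curvatures by Lemma~\ref{lem:sum}, we need multipliers that serve all observations at once.

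\begin{lemma}\label{lem:mult}
For each $\delta\geq0$ there are constants $c,c_0,c_1$ such that the polynomials
\[
Q_r(x)=\{x+r(1-\delta x)-c\}^2-c_1x-c_0
\]
satisfy $\int_0^yQ_r(v_\delta(z))\,dz\geq0$ for all real $r$ and all $y\geq0$. For $y=1$, equality holds if and only if $r=0$.
\end{lemma}

\begin{lemma}\label{lem:reghess}
Suppose $\partial\Lambda/\partial\delta=0$ at a point of $(0,\infty)^J\times[0,\infty)$. Then at this point ${\bf e}^T\nabla^2\Lambda\,{\bf e}<0$ for every vector ${\bf e}\neq{\bf 0}$ with ${\bf e}^T\nabla\Lambda=0$.
\end{lemma}

\subsection{Existence and uniqueness of the MLE}

Lemma~\ref{lem:reghess} does not involve $\mathcal C$, which is why the next theorem needs no condition on the design.

\begin{theorem}\label{thm:reg}
Suppose $T>0$ in model \eqref{eq:model}.
\begin{itemize}
\item[(i)] An MLE exists, and every stationary point is an MLE.
\item[(ii)] All MLEs have the same $\hat p$ and the same $\hat\mu_i$, $i\in J$. In particular, if $\mu_i=t_i{\bf x}_i^T\bm\beta$ with $t_i>0$ and the vectors ${\bf x}_i$, $i\in J$, span the coefficient space, then $(\hat{\bm\beta},\hat p)$ is unique.
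\item[(iii)] Let $\tilde{\bm\mu}$ be a Poisson MLE over $\mathcal C$. Then $\hat p<1$ if and only if
\begin{equation}\label{eq:score}
\sum_{i\in J}\frac{Y_i(Y_i-1)}{\tilde\mu_i}>T .
\end{equation}
If the model has a free intercept, in the sense that $\tilde{\bm\mu}\pm\varepsilon(1,\ldots,1)^T\in\mathcal C$ for some $\varepsilon>0$, then \eqref{eq:score} is equivalent to
\[
\sum_{i=1}^n\frac{(Y_i-\tilde\mu_i)^2}{\tilde\mu_i}>n .
\]
\end{itemize}
\end{theorem}

For equal means, the last inequality is Anscombe's condition $S_n^2>\bar Y_n$. The statistic in \eqref{eq:score} is the usual score for testing Poisson against NB1 (Cameron and Trivedi, 1986). The theorem shows that its sign, a local quantity, decides where the global maximum lies.

\section{Examples with Multiple Maxima}\label{sec:examples}

In this section, we show that the direction of truncation, the common $p$, and the convexity of the set of means all matter.

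\begin{example} {\bf Right truncation}\quad{\rm
Take $w_x={\bf 1}_{\{x\leq5\}}$ in \eqref{eq:weighted}. Formulas \eqref{eq:derivs} and \eqref{eq:schur} remain valid. Let $X\sim P_{0,30}$ and $N(x)=(5-x)(4-x)/2$. Consider a sample with relative frequencies
\[
EN(X)/10,\qquad E\{X(5-X)\}/4,\qquad E\{X(X-4)\}/5
\]
at $0$, $4$ and $5$. These are rational, and they are positive because $P(X=5)>1/2$. By Lagrange interpolation, the sample matches the expectation of every quadratic polynomial, so $\nabla l={\bf 0}$ at $(\alpha,\theta)=(0,30)$.

Now $A-N$ is affine, $B(x)-\frac23xN(x)$ is quadratic, and $xN(x)$ vanishes on the sample. Therefore
\[
\mathcal I\leq E\left\{N(X)^2-\tfrac23XN(X)\right\}=\frac{100+960+2250-4500}{Z(0,30)}<0,
\]
and some point with $\alpha>0$ has a larger likelihood. Perturb the three frequencies slightly, keeping them rational, so that the mean is unchanged and the variance decreases. Then $(0,30)$ becomes a strict local maximum, and by continuity it is still not global.
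}\hfill$\Box$
\end{example}

\begin{example} {\bf Two groups with a common $\nu$}\quad{\rm
Fit separate means and a common $\kappa$ to the groups $\{100,100\}$ and $\{0,20\}$. The fitted means are $100$ and $10$ for every $\kappa$. The profile log-likelihood has slope $\frac12\sum_i\{(Y_i-\hat\mu_i)^2-Y_i\}=-10$ at $\kappa=0$, so the Poisson fit is a strict local maximum. Its log-likelihood is about $-22.73$, whereas $\kappa=1$ gives about $-17.92$. By Theorem~\ref{thm:reg}, no such example exists when the groups share $p$.
}\hfill$\Box$
\end{example}

\begin{example} {\bf The log link with a common $p$}\quad{\rm
Let $\mu_i=\exp(\beta_0+\beta_1x_i)$. Suppose we observe a single count of $2$ at each of $x=\pm1$, and $16$ ones and $182$ zeros at $x=0$. Put $C=\cosh\beta_1$. By \eqref{eq:ray} we may take $e^{\beta_0}=m=10/(99+C)$, and then
\[
\Lambda=18\log m+\log(m^2+\delta^2+2m\delta C)-20\int_0^1\log(1+\delta z)\,dz .
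\]
This tends to $-\infty$ as $C+\delta\to\infty$, so an MLE exists. Suppose it has $C=1$. Since $\partial\Lambda/\partial\delta>0$ at $(C,\delta)=(1,0)$, it satisfies $2/(0.1+\delta)=20\int_0^1v_\delta(z)\,dz$. The right side lies between $10/(1+\delta)$ and $10$, so $0.1\leq\delta\leq0.125$. But then
\[
\frac{d\Lambda}{dC}=\frac{2m\delta}{(m+\delta)^2}-\frac1{100}\left(18+\frac{2m}{m+\delta}\right)\geq0.49-0.2>0,
\]
a contradiction. Thus $\hat\beta_1\neq0$, and both $\hat\beta_1$ and $-\hat\beta_1$ give global maxima.
}\hfill$\Box$
\end{example}

\section{Conclusion}\label{sec:conclusion}

The uniqueness conjectured by Anscombe survives left truncation, zero inflation, and linear regression with a common variance-to-mean ratio. In each of these models, an algorithm that reaches a stationary point has found an MLE, and explicit inequalities tell when the estimate lies on a boundary. Our results treat zero inflation and covariates separately. They make no claim about zero-inflated regression.

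\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Aldirawi, H. and Yang, J. (2022). Modeling sparse data using MLE with applications to microbiome data. {\it J. Stat. Theory Pract.} 16, 13.
\item Anscombe, F. J. (1950). Sampling theory of the negative binomial and logarithmic series distributions. {\it Biometrika} 37, 358--382.
\item Arag\'on, J., Eberly, D. and Eberly, S. (1992). Existence and uniqueness of the maximum likelihood estimator for the two-parameter negative binomial distribution. {\it Statist. Probab. Lett.} 15, 375--379.
\item Bandara, U., Gill, R. and Mitra, R. (2019). On computing maximum likelihood estimates for the negative binomial distribution. {\it Statist. Probab. Lett.} 148, 54--58.
\item Cameron, A. C. and Trivedi, P. K. (1986). Econometric models based on count data: comparisons and applications of some estimators and tests. {\it J. Appl. Econometrics} 1, 29--53.
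\item Donoghoe, M. W. and Marschner, I. C. (2016). Estimation of adjusted rate differences using additive negative binomial regression. {\it Stat. Med.} 35, 3166--3178.
\item Dousti Mousavi, N., Aldirawi, H. and Yang, J. (2022). An R package AZIAD for analyzing zero-inflated and zero-altered data. arXiv:2205.01294.
\item Engen, S. (1974). On species frequency models. {\it Biometrika} 61, 263--270.
\item Gning, L. D. and Pierre-Loti-Viaud, D. (2013). On the existence of maximum likelihood estimators in Poisson-gamma HGLM and negative binomial regression model. {\it Electron. J. Stat.} 7, 2577--2594.
\item Karlin, S. and Studden, W. J. (1966). {\it Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience.
\item Levin, B. and Reeds, J. (1977). Compound multinomial likelihood functions are unimodal: proof of a conjecture of I. J. Good. {\it Ann. Statist.} 5, 79--87.
\item Rocchetti, I., Bunge, J. and B\"ohning, D. (2011). Population size estimation based upon ratios of recapture probabilities. {\it Ann. Appl. Stat.} 5, 1512--1533.
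\item Sablica, L., Hornik, K. and Rusch, T. (2026). The geometry of existence and uniqueness of maximum likelihood estimation in categorical response models. arXiv:2610.08100.
\item Sampford, M. R. (1955). The truncated negative binomial distribution. {\it Biometrika} 42, 58--69.
\item Self, S. G. and Liang, K.-Y. (1987). Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions. {\it J. Amer. Statist. Assoc.} 82, 605--610.
\item Simonsen, W. (1976, 1980). On the solution of a maximum-likelihood equation of the negative binomial distribution. {\it Scand. Actuar. J.} 1976, 220--231; correction, same journal, 1980.
\item Xu, H.-Y., Xie, M., Goh, T. N. and Fu, X. (2012). A model for integer-valued time series with conditional overdispersion. {\it Comput. Statist. Data Anal.} 56, 4229--4242.
\item Yang, Y., Dousti Mousavi, N., Yu, Z. and Yang, J. (2024). From Poisson observations to fitted negative binomial distribution. arXiv:2404.07457.
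\end{list}}

\clearpage
\centerline{\bf Supplementary Material}
\setcounter{section}{0}
\setcounter{equation}{0}
\def\thesection{S\arabic{section}}
\def\theequation{S.\arabic{equation}}

\section{Proofs}

We use the following form of the envelope theorem. If $\Phi(x,t)$ is continuously differentiable and has a maximizer $x(t)$ over a fixed set that depends continuously on $t$, then $h(t)=\Phi(x(t),t)$ has the continuous derivative $\partial_t\Phi(x(t),t)$. It follows from
\[
\Phi(x(t),t')-\Phi(x(t),t)\leq h(t')-h(t)\leq\Phi(x(t'),t')-\Phi(x(t'),t).
\]

\medskip\noindent
{\bf Proof of Lemma~\ref{lem:sum}:}
Since $v_\alpha(\varepsilon y)=\varepsilon v_{\alpha\varepsilon}(y)$, replacing $\alpha$ by $\alpha\varepsilon$ and $Q(\cdot)$ by $Q(\varepsilon\,\cdot)$ reduces the lemma to $\varepsilon=1$. Write $v=v_\alpha$ and $\rho=Q\circ v$. The hypothesis gives $\rho(0)\geq0$.

{\it Case (i): $\rho\geq0$ on $[0,\infty)$.} Only strictness needs proof. If $\rho(0)=\rho(1)=0$, then $Q$ has a root at $0$ and a double root at $v(1)$, which is impossible.

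{\it Case (ii): $\rho(y_1)<0$ for some $y_1>0$.} We claim that $\rho(y_2)>0$ for some $y_2>y_1$. Otherwise $\rho\leq0$ on $[y_1,\infty)$, and the hypothesis makes $\rho$ integrable there. Now $\rho(y)$ is a polynomial divided by $(1+\alpha y)^2$, so integrability forces that polynomial to be constant. This contradicts $\rho(0)\geq0>\rho(y_1)$.

It follows that $Q$ is a strictly convex quadratic. After multiplication by a positive constant,
\[
Q(u)=(u-t)(u-s),\qquad0\leq t<s=v(m),\qquad0<m<\infty .
\]
The substitution $u=v(y)$ has the nondecreasing Jacobian $dy/du=(1-\alpha u)^{-2}$. As $Q\geq0$ on $[0,t]$ and $Q\leq0$ on $[t,s]$,
\[
0\leq\int_0^m\rho(y)\,dy=\int_0^s\frac{Q(u)\,du}{(1-\alpha u)^2}\leq\frac{\int_0^sQ(u)\,du}{(1-\alpha t)^2}=\frac{s^2(3t-s)}{6(1-\alpha t)^2}.
\]
Hence $t\geq s/3$. Define $y_*\in(0,m)$ by $v(y_*)=(s+t)/2$, and put $d=-\rho(y_*)$. Then
\begin{equation}\label{eq:depth}
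d=\frac{(s-t)^2}4\leq\frac{s^2}9<st=\rho(0).
\end{equation}
On $[0,y_*)$ we have $\rho'<0$ and $\rho''=2(v')^2+Q'(v)v''\geq0$. On $(y_*,m)$ we have $\rho'>0$.

Let $\tilde\rho$ equal $\rho$ on $[0,m]$ and $0$ on $(m,\infty)$. It is continuous and piecewise smooth, $\tilde\rho\leq\rho$, and $\int_0^x\tilde\rho\geq0$. With $\{y\}$ denoting the fractional part, for every integer $x\geq1$,
\begin{equation}\label{eq:euler}
\sum_{j=0}^{x-1}\rho(j)\geq\sum_{j=0}^{x-1}\tilde\rho(j)-\int_0^x\tilde\rho(y)\,dy=-\int_0^x(1-\{y\})\,\tilde\rho'(y)\,dy .
\end{equation}
If $x\leq y_*$, the right side is positive. Suppose $x>y_*$, and let $W(y)=\int_0^y(\frac12-\{z\})\,dz=\frac12\{y\}(1-\{y\})\geq0$. Since $W(0)=\rho'(y_*)=0$, integration by parts gives
\[
-\int_0^{y_*}(1-\{y\})\rho'(y)\,dy=\frac{\rho(0)+d}2+\int_0^{y_*}W(y)\rho''(y)\,dy\geq\frac{\rho(0)+d}2 .
\]
Beyond $y_*$, the function $\tilde\rho$ is nondecreasing with total increase $d$. So $[y_*,x]$ contributes at least $-d$ to the right side of \eqref{eq:euler}. The total is at least $(\rho(0)-d)/2$, which is positive by \eqref{eq:depth}.
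\hfill$\Box$

\medskip\noindent
{\bf Proof of Lemma~\ref{lem:cert}:}
Write $v=v_\alpha$, and let $m_0=s/(1-\alpha s)$, so that $v(m_0)=s$. Put
\[
t=\frac{\int_0^{m_0}v(y)(s-v(y))\,dy}{\int_0^{m_0}(s-v(y))\,dy}\in(0,s),\qquad Q(u)=(u-t)(u-s).
\]
Then $\int_0^{m_0}Q(v(z))\,dz=0$. The function $y\mapsto\int_0^yQ(v(z))\,dz$ rises from $0$, falls back to $0$ at $m_0$, and then rises again, so it is nonnegative. Since $U(x)=\sum_{j<x}Q(v(j))$, Lemma~\ref{lem:sum} gives {\it (i)}.

For {\it (ii)}, note that $f_{m,\alpha}$ is \eqref{eq:weighted} with $w_x\equiv1$, $\theta=v(m)$ and $\log Z=\int_0^\theta(1-\alpha u)^{-1}du$. Differentiating $\log Z$ and substituting $u=v(y)$, we obtain $EX=m$, $\Var X=m(1+\alpha m)$, and
\begin{align*}
EA&=\partial_\alpha\log Z=\int_0^\theta\frac{u\,du}{(1-\alpha u)^2}=\int_0^mv(y)\,dy,\\
\Cov(A,X)&=\theta\,\partial_\theta\partial_\alpha\log Z=m^2,\\
\Var A-EB&=\partial_\alpha^2\log Z=\int_0^\theta\frac{2u^2\,du}{(1-\alpha u)^3}=\int_0^m2y\,v(y)\,dy .
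\end{align*}
(The first of these is the mean-zero score identity, Lemma~3.2 in Yang et al., 2024.) Hence $F(m)=\Var(A-sX)-EU(X)$ equals
\begin{equation}\label{eq:F}
F(m)=\int_0^m(2y+s+t)\,v(y)\,dy-2sm^2+s^2m(1+\alpha m)-stm .
\end{equation}
Using $(y^2v)'=2yv+v^2$, we can also write
\[
F(m)=m(1+\alpha m)(v(m)-s)^2-\int_0^mQ(v(y))\,dy ,
\]
which shows that $F(0)=F(m_0)=F'(m_0)=0$. On the other hand, $(yv)''=2(1+\alpha y)^{-3}$ and $v''=-2\alpha(1+\alpha y)^{-3}$, so \eqref{eq:F} gives
\[
F'''(m)=\frac{4-2\alpha(s+t)}{(1+\alpha m)^3}>0 .
\]
By the remainder formula for Hermite interpolation at the nodes $0,m_0,m_0$, for each $m>0$ there is a $\xi>0$ with $F(m)=m(m-m_0)^2F'''(\xi)/6\geq0$.
\hfill$\Box$

\medskip\noindent
{\bf Proof of Theorem~\ref{thm:hessian}:}
We show that $\mathcal I>0$ in \eqref{eq:schur}. For an independent copy $X'$ of $X$,
\[
s=\frac{E[(A(X)-A(X'))(X-X')]}{E[(X-X')^2]} .
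\]
Each difference quotient of $A$ is an average of values $v_\alpha(j)$. It therefore lies in $[0,1/\alpha)$, where $1/0=\infty$, and it is positive except between $0$ and $1$. Since $X$ has full support, $s>0$ and $\alpha s<1$. Let $U$ be the function given by Lemma~\ref{lem:cert} for this $s$.

By \eqref{eq:moment}, $P_{\alpha,\theta}$ is a mixture of the PMFs $f_{m,\alpha}$ with $0<v_\alpha(m)\leq\theta$. Let $M$ be the random mean in this mixture. Lemma~\ref{lem:cert}{\it (ii)} gives
\[
\Var(A-sX)\geq E\,\Var(A-sX\mid M)\geq EU(X).
\]
The equations $\bar A=EA$ and $\bar X=EX$ imply $\bar B-EB=\bar U-EU(X)$, and so $\mathcal I\geq\bar U$. Finally, $\bar A=EA>0$ forces $X_i\geq2$ for some $i$. Thus $\bar U>0$ by Lemma~\ref{lem:cert}{\it (i)}.
\hfill$\Box$

\medskip\noindent
{\bf Proof of Lemma~\ref{lem:cross}:}
A stationary point is either a zero of $h'$ or the point $0$ with $h'(0)<0$. In both cases it is a strict local maximum. If there were two, $h$ would attain its minimum between them at an interior point. That point would be a zero of $h'$ but not a strict local maximum. So there is at most one stationary point. If there is one, $h'$ has constant sign on each side of it, and the signs are those of a local maximum. If there is none, then $h'(0)>0$ and $h'$ never vanishes.
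\hfill$\Box$

\medskip\noindent
{\bf Proof of Theorem~\ref{thm:trunc}:}
We use \eqref{eq:weighted} on the interval $I_k=\{\alpha\geq0:(k-1)\alpha<1\}$. It contains the range $k\alpha<1$ corresponding to $0\leq\kappa<\infty$. For $k\geq1$ it also contains $\alpha=1/k$, where $X+k$ has a logarithmic series distribution.

Fix $\alpha\in I_k$. The mean $EX$ has derivative $\Var X>0$ in $\log\theta$, and tends to $0$ as $\theta\to0$. We claim that it tends to $\infty$ as $\theta\to1/\alpha$. This is clear in the Poisson case $\alpha=0$. For $\alpha>0$, we have $P_{\alpha,\theta}(x)\propto a_xq^x$, where $q=\alpha\theta$ and $a_x$ is of exact order $x^{\nu-1}$, with $\nu=1/\alpha-k>-1$. Thus $\sum_xxa_x=\infty$, and $\sum_x(x-L)a_xq^x\to\infty$ as $q\to1$ for every fixed $L$. This proves the claim.

Consequently the equation $EX=\bar X$ has a unique solution $\theta(\alpha)$. It is smooth in $\alpha$ and maximizes the likelihood for given $\alpha$. Let $H(\alpha)$ be the resulting profile log-likelihood. By \eqref{eq:derivs},
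\[
H'=n(\bar A-EA),\qquad H''=-n\mathcal I .
\]
Theorem~\ref{thm:hessian} shows that $H'=0$ implies $H''<0$, so Lemma~\ref{lem:cross} applies to $H$ on $I_k$. The same implication holds for $h_k(\kappa)=H(\kappa/(1+k\kappa))$. The stationary points of $l_k$ correspond exactly to the stationary points of $H$ with $k\alpha<1$.

At $\alpha=0$ we have $A(x)=x(x-1)/2$, and the fitted and sample means agree. Hence
\begin{equation}\label{eq:slope}
h_k'(0)=H'(0)=\frac n2(S_n^2-\sigma_k^2).
\end{equation}
For $k\geq1$ and $\alpha=1/k$ we have $A(x)=kx-k^2[\Psi(k+x)-\Psi(k)]$, and hence $H'(1/k)=-nk^2\Delta_k$. For $k=0$ we have $\mu_0(\kappa)=\bar Y_n$ and $f_{\bar Y_n,\kappa}(0)\to1$ as $\kappa\to\infty$, so $h_0(\kappa)\to-\infty$.

We now apply Lemma~\ref{lem:cross}. If $H'(0)\leq0$, then $H'<0$ on $I_k\setminus\{0\}$. This gives (1), and also shows that $\Delta_k>0$. If $H'(0)>0$ and $\Delta_k>0$, then $H'$ has a zero with $\alpha>0$ and $k\alpha<1$, which gives (2). If $\Delta_k\leq0$, then $H'(1/k)\geq0$, so $H'>0$ on $[0,1/k)$, which gives (3).
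\hfill$\Box$

\medskip\noindent
{\bf Proof of Corollary~\ref{cor:zt}:}
The zero-truncated Poisson distribution with mean $\bar Y_n$ has parameter $\lambda$ and second factorial moment $\lambda\bar Y_n$. So $\sigma_1^2=\bar Y_n(1+\lambda-\bar Y_n)$. The logarithmic series distribution with mean $\bar Y_n$ has $q=1-e^{-\tau}$ and PMF $q^y/(\tau y)$. The expansion
\[
\frac12\log^2(1-q)=\sum_{y\geq1}\frac{q^y}{y}\sum_{j=1}^{y-1}\frac1j
\]
gives $E\Psi(Y^*)-\Psi(1)=\tau/2$. The assertions for $\nu>0$ now follow from Theorem~\ref{thm:trunc}.

Engen's range is the interior of $I_1$. For $-1<\nu<0$ the probability of the value $1$ is $|\nu|q/(1-(1-q)^{|\nu|})\geq|\nu|$, where $q=1-p$. Any larger value therefore has probability at most $1+\nu=1/\alpha$. Since some $Y_i\geq2$, we get $H(\alpha)\to-\infty$ as $\alpha\to\infty$. By Lemma~\ref{lem:cross}, $H'$ has a positive zero if and only if $H'(0)>0$, and that zero is unique and maximizes $H$.
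\hfill$\Box$

\medskip\noindent
{\bf Proof of Theorem~\ref{thm:zinb}:}
Put $R(\mu,\kappa)=1-f_{\mu,\kappa}(0)$, $r=(1-\phi)R$ and $\hat r=1-n_0/n$. The log-likelihood is
\[
l(\phi,\mu,\kappa)=b(r)+l_1(\mu,\kappa),\qquad b(r)=n_0\log(1-r)+(n-n_0)\log r .
\]
Here $b'(r)$ has the sign of $\hat r-r$, $\partial l/\partial\phi=-R\,b'(r)$, and $l(0,\mu,\kappa)=l_0(\mu,\kappa)$. The zero-truncated mean $\mu/R(\mu,\kappa)$ increases strictly from $1$ to $\infty$ with $\mu$. It equals $\bar Y_n/\hat r$, the mean of the positive observations, at $\mu=\mu_1(\kappa)$; if $\mu_1=0$, this is understood as a limit.

{\it Step 1: fixed $\kappa$.} A point with $\phi=0$ is stationary in $(\phi,\mu)$ if and only if $\mu=\bar Y_n$ and $R(\bar Y_n,\kappa)\leq\hat r$. By the monotonicity just noted, this inequality is equivalent to $\mu_1(\kappa)\leq\bar Y_n$. A point with $\phi>0$ is stationary in $(\phi,\mu)$ if and only if $r=\hat r$ and $\mu=\mu_1(\kappa)$. These equations give $1-\phi=\bar Y_n/\mu_1(\kappa)$, so such a point exists if and only if $\mu_1(\kappa)>\bar Y_n$. There is thus exactly one stationary point for each $\kappa$, namely
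\begin{equation}\label{eq:inner}
\mu(\kappa)=\max\{\bar Y_n,\mu_1(\kappa)\},\qquad\phi(\kappa)=1-\bar Y_n/\mu(\kappa).
\end{equation}
The probability of a given positive value tends to $0$ as $\phi\to1$, $\mu\to0$ or $\mu\to\infty$, uniformly in the other variable. So the maximum over $(\phi,\mu)$ is attained, and it must be at \eqref{eq:inner}.

{\it Step 2: the profile.} Let $h(\kappa)$ be this maximum. Since \eqref{eq:inner} is continuous in $\kappa$, $h$ is continuously differentiable, with $h'=\partial l/\partial\kappa$ evaluated at \eqref{eq:inner}. The stationary points of $l$ therefore correspond one-to-one to those of $h$. Moreover,
\[
h(\kappa)=\begin{cases}h_0(\kappa)&\mbox{if }\mu_1(\kappa)\leq\bar Y_n,\\ b(\hat r)+h_1(\kappa)&\mbox{if }\mu_1(\kappa)\geq\bar Y_n.\end{cases}
\]
Suppose $h'(\kappa_*)=0$. If $\mu_1(\kappa_*)\neq\bar Y_n$, one of these formulas holds throughout a neighborhood of $\kappa_*$, which is then a strict local maximum by Theorem~\ref{thm:trunc}. If $\mu_1(\kappa_*)=\bar Y_n$, then both $\phi=0$ and $b'(r)=0$ at \eqref{eq:inner}, so $h_0'(\kappa_*)=h_1'(\kappa_*)=h'(\kappa_*)=0$. Both $h_0$ and $b(\hat r)+h_1$ then have a strict local maximum at $\kappa_*$ with value $h(\kappa_*)$, and so does $h$.

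For large $\kappa$ we have $R(\bar Y_n,\kappa)<\hat r$, so $h=h_0\to-\infty$. By Lemma~\ref{lem:cross}, $h$ has exactly one stationary point, which is its global maximum. The same then holds for $l$.

{\it Step 3: the criteria.} A point with $\phi=0$ is stationary for $l$ if and only if $(\mu,\kappa)$ is stationary for $l_0$ and $R\leq\hat r$. This means that $(\mu,\kappa)=(\bar Y_n,\hat\kappa_0)$ and $f_{\bar Y_n,\hat\kappa_0}(0)\geq n_0/n$. Uniqueness now gives the criterion in {\it (i)}. If $\hat\phi>0$, then $\mu_1>0$ and $b'(r)=0$, so $(\hat\mu,\hat\kappa)$ is stationary for $l_1$. It maximizes $l_1$ by Theorem~\ref{thm:trunc}.

For {\it (ii)}, $\hat\kappa>0$ if and only if $h'(0)>0$. For a Poisson distribution with parameter $\tilde\mu$, whether zero-truncated or not, the second factorial moment is $\tilde\mu$ times the mean. Applying \eqref{eq:slope} with $k=0$ if $\tilde\mu=\bar Y_n$, and with $k=1$ otherwise, gives $2h'(0)=\sum_iY_i(Y_i-1)-\tilde\mu\sum_iY_i$.
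\hfill$\Box$

\medskip\noindent
{\bf Proof of Corollary~\ref{cor:poisson}:}
The two inequalities say that $(0,\bar Y_n,0)$ is stationary, so the first assertion follows from Theorem~\ref{thm:zinb}. For Poisson data, the central limit theorem and the delta method show that $\sqrt n\,(S_n^2-\bar Y_n,\ n_0/n-e^{-\bar Y_n})$ is asymptotically centered normal, with the covariance matrix of
\[
\left((Y_1-\lambda)^2-Y_1,\ \ {\bf 1}_{\{Y_1=0\}}+e^{-\lambda}Y_1\right).
\]
The variances are $2\lambda^2$ and $e^{-2\lambda}(e^\lambda-1-\lambda)$, and the covariance is $\lambda^2e^{-\lambda}$. A centered bivariate normal vector with correlation $\varrho$ lies in the negative quadrant with probability $1/4+\arcsin(\varrho)/(2\pi)$.
\hfill$\Box$

\medskip\noindent
{\bf Proof of Lemma~\ref{lem:mult}:}
Write $v=v_\delta$ and $u(z)=1-\delta v(z)=1/(1+\delta z)$. Put $c=\int_0^1uv\big/\int_0^1u$ and $\gamma=1-\delta c>0$. Since $u+\delta v=1$, we have $v+ru-c=\gamma v+(r-c)u$. Therefore
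\[
\min_r\int_0^y(v+ru-c)^2\,dz=\gamma^2D(y),\qquad\mbox{where }D(y)=\min_{r}\int_0^y(v-ru)^2\,dz .
\]
For $y=1$, the minimum on the left is attained only at $r=0$, because $\int_0^1(v-c)u=0$. It thus suffices to find $d_0,d_1$ such that
\begin{equation}\label{eq:tangent}
D(y)\geq d_0y+d_1\int_0^yv(z)\,dz\quad\mbox{for all }y>0,\mbox{ with equality at }y=1,
\end{equation}
and to take $c_0=\gamma^2d_0$ and $c_1=\gamma^2d_1$. If $\delta=0$, then $D(y)=y^3/12\geq(2y^2-y)/12$, which is of this form.

Suppose $\delta>0$. Let $\xi=\log(1+\delta y)$, $a(\xi)=\xi/(1-e^{-\xi})$ and $b(\xi)=(e^\xi-1)/\xi$. We have $\int_0^yu=\xi/\delta$ and $\int_0^yu^2=(1-e^{-\xi})/\delta$. As $\delta v=1-u$,
\begin{equation}\label{eq:D}
\delta^2D(y)=y-\frac{(\int_0^yu)^2}{\int_0^yu^2}=y-a(\xi)\int_0^yu,\qquad y=b(\xi)\int_0^yu .
\end{equation}
We claim that $a$ is a concave function of $b$ for $\xi>0$. With $\zeta=\xi/2$, we have $a=\zeta+\zeta\coth\zeta$ and
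\[
0\leq a''(\xi)=\frac{\zeta\coth\zeta-1}{2\sinh^2\zeta}\leq\frac{\cosh\zeta-1}{2\sinh^2\zeta}\leq\frac14 .
\]
Since $a'(0+)=1/2$, it follows that $a'\geq1/2$ and $a''/a'\leq1/2$. On the other hand, $b(\xi)=\int_0^1e^{\xi z}dz$. So $b''/b'$ is the mean of the density proportional to $ze^{\xi z}$ on $[0,1]$, which increases with $\xi$ and is at least $2/3$. Hence $a'/b'$ is decreasing, and the claim follows.

The tangent line at $\xi_1=\log(1+\delta)$ gives constants $\beta_0,\beta_1$ with $a(\xi)\leq\beta_0+\beta_1b(\xi)$ for all $\xi>0$, and equality at $\xi_1$. By \eqref{eq:D},
\[
\delta^2D(y)\geq(1-\beta_1)y-\beta_0\int_0^yu=(1-\beta_0-\beta_1)y+\beta_0\delta\int_0^yv ,
\]
with equality at $y=1$. This proves \eqref{eq:tangent}.
\hfill$\Box$

\medskip\noindent
{\bf Proof of Lemma~\ref{lem:reghess}:}
If the $\delta$-component of ${\bf e}$ is zero, the assertion is immediate from \eqref{eq:Lambda}. Otherwise we rescale ${\bf e}$ so that this component is $1$, and write its $\mu_i$-component as $r_i\mu_i$. Let $v=v_\delta$. For the $T$ pairs $(i,j)$ with $i\in J$ and $0\leq j<Y_i$, put
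\[
v_{ij}=v(j/\mu_i)=\frac j{\mu_i+j\delta},\qquad g_{ij}=v_{ij}+r_i(1-\delta v_{ij})=\frac{r_i\mu_i+j}{\mu_i+j\delta}.
\]
The assumptions $\partial\Lambda/\partial\delta=0$ and ${\bf e}^T\nabla\Lambda=0$ become
\begin{equation}\label{eq:constraints}
\sum_{i,j}v_{ij}=\sum_{i,j}g_{ij}=T\int_0^1v(z)\,dz .
\end{equation}
In particular, some $Y_i\geq2$. Since $Q_{r_i}(v_{ij})=(g_{ij}-c)^2-c_1v_{ij}-c_0$, equation \eqref{eq:constraints} gives
\[
-{\bf e}^T\nabla^2\Lambda\,{\bf e}=\sum_{i,j}g_{ij}^2-T\int_0^1v(z)^2dz=\sum_{i,j}Q_{r_i}(v_{ij})-T\int_0^1Q_0(v(z))\,dz .
\]
The last integral is zero by Lemma~\ref{lem:mult}. No $Q_r$ is the zero polynomial, because $Q_0$ is monic and $\int_0^1Q_r(v(z))\,dz>0$ for $r\neq0$. Lemma~\ref{lem:sum} with $\varepsilon=1/\mu_i$ now shows that $\sum_jQ_{r_i}(v_{ij})\geq0$ for each $i$, with strict inequality when $Y_i\geq2$.
\hfill$\Box$

\medskip\noindent
{\bf Proof of Theorem~\ref{thm:reg}:}
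The set $\mathcal K=\{\bm\mu_J:\bm\mu\in\mathcal C,\ \sum_{i=1}^n\mu_i=T\}$ is compact and convex, and contains a vector with positive entries. The function $\Lambda(\cdot,\delta)$ is strictly concave. On $\mathcal K$ it tends to $-\infty$ when a coordinate tends to zero, locally uniformly in $\delta$. It therefore has a unique maximizer $\bm\mu_J(\delta)$ on $\mathcal K$, which has positive entries and is continuous in $\delta$. The profile $h(\delta)=\Lambda(\bm\mu_J(\delta),\delta)$ is continuously differentiable, with $h'=\partial\Lambda/\partial\delta$. Also $h(\delta)\leq-|J|\log\delta+O(1)\to-\infty$ as $\delta\to\infty$.

We check the hypothesis of Lemma~\ref{lem:cross}. Suppose that $h'(\delta_*)=0$ but $\delta_*$ is not a strict local maximum. Then there are $\delta_m\to\delta_*$ with $\delta_m\neq\delta_*$ and $h(\delta_m)\geq h(\delta_*)$. Write
\[
(\bm\mu_J(\delta_m),\delta_m)-(\bm\mu_J(\delta_*),\delta_*)=\varepsilon_m{\bf e}_m,\qquad\|{\bf e}_m\|=1,\quad0<\varepsilon_m\to0 .
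\]
Passing to a subsequence, we may assume ${\bf e}_m\to{\bf e}$. All derivatives below are taken at $(\bm\mu_J(\delta_*),\delta_*)$. There $\partial\Lambda/\partial\delta=0$, and $\bm\mu_J(\delta_*)$ is a maximizer over a convex set, so ${\bf e}_m^T\nabla\Lambda\leq0$. Taylor's theorem gives
\[
0\leq{\bf e}_m^T\nabla\Lambda+\frac{\varepsilon_m}2\left[{\bf e}^T\nabla^2\Lambda\,{\bf e}+o(1)\right].
\]
It follows that ${\bf e}^T\nabla\Lambda=0$ and ${\bf e}^T\nabla^2\Lambda\,{\bf e}\geq0$, contrary to Lemma~\ref{lem:reghess}. Thus Lemma~\ref{lem:cross} applies, and $h$ has exactly one stationary point $\hat\delta$, which is its global maximum.

By \eqref{eq:ray}, the supremum of $l$ is $h(\hat\delta)-T$, and it is attained. Let $(\bm\mu,\delta)$ be any stationary point of $l$. Then $\sum_i\mu_i=T$ by \eqref{eq:ray}. Stationarity in $\bm\mu$ and concavity give $\bm\mu_J=\bm\mu_J(\delta)$. Stationarity in $\delta$ then makes $\delta$ a stationary point of $h$, so $\delta=\hat\delta$. This proves {\it (i)} and {\it (ii)}.

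For {\it (iii)}, \eqref{eq:ray} with $\delta=0$ shows that a Poisson MLE satisfies $\sum_i\tilde\mu_i=T$, and so $\tilde{\bm\mu}_J=\bm\mu_J(0)$. Now $\hat\delta>0$ if and only if
\[
2h'(0)=\sum_{i\in J}\frac{Y_i(Y_i-1)}{\tilde\mu_i}-T>0 .
\]
With a free intercept, all $\tilde\mu_i$ are positive, and the Poisson score in the direction $(1,\ldots,1)^T$ vanishes, that is, $\sum_iY_i/\tilde\mu_i=n$. Hence
\[
\sum_{i=1}^n\frac{(Y_i-\tilde\mu_i)^2}{\tilde\mu_i}=\sum_{i=1}^n\frac{Y_i^2}{\tilde\mu_i}-T=n+2h'(0),
\]
which gives the last assertion.
\hfill$\Box$

\end{document}
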